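# Four or Five Folds: Tuning Forward MDR-EFE Selection for Weak Effects Spread over Many Cells

Claude

*Autonomous unpublished manuscript*

**Abstract:** Forward selection by the MDR-EFE method depends on the number $K$ of cross-validation folds and on a regularization parameter. We ask which values allow a relevant factor to be found from the fewest observations. The factor is assumed to have a weak effect spread over many well-filled cells. It competes with a growing number of independent irrelevant factors with a common distribution. For every fixed $K$, the critical sample size of a selection step is found with its exact constant. Without regularization it is smallest for $K=4$ or $K=5$, provided that no level of an irrelevant factor has probability above $0.99$. For $q$ equiprobable levels the optimum is $K=4$ if $q\le5$ and $K=5$ if $q\ge6$, and a regularization proportional to the noise in the cells increases the critical size. In a class of chain models the same threshold governs the entire procedure. An example outside the weak-effect regime shows that additional observations can move the factor preferred by the "oracle" from first place to last.

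**Keywords:** feature selection; MDR-EFE method; forward selection; cross-validation; number of folds; regularization; moderate deviations

**MSC:** 62G20; 62H30; 62H17; 60F10

## 1. Introduction

A common way to identify the factors affecting a random response is to compare collections of factors by the estimated error of the predictions built on them, see, e.g., [1]. In genetics this approach is represented by the MDR (Multifactor Dimensionality Reduction) method [2]. Its version MDR-EFE (Error Function Estimation) was developed for a non-binary response in [3].

Let $X=(X_1,\dots,X_p)$ be a vector of factors with finitely many values, and let the response $Y$ take values in $\{0,\dots,m\}$, with $\alpha_y:=\mathsf P(Y=y)>0$. After an affine change of $Y$, this covers the value sets $\{-1,1\}$ and $\{-m,\dots,m\}$. A predictor $f$ is assessed by the error functional

$$\mathsf{Err}(f):=\mathsf E\,|Y-f(X)|\,\psi(Y),\qquad \psi(y):=1/\alpha_y .$$

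For $U\subset\{1,\dots,p\}$, let $f^U$ be the best predictor depending only on $X_U=(X_i)_{i\in U}$. Forward selection starts from the empty set and at each step adds the index that gives the smallest estimate of $\mathsf{Err}(f^U)$. After $r$ steps, $N$ i.i.d. observations yield a set $S_r(N)$. The same procedure with the true errors yields the "oracle" set $T_r$. A model is *regular* if every choice of the oracle is unique. Bulinski [4] proved that $\mathsf P(S_r(N)=T_r)\to1$ in a fixed regular model.

The estimator involves a number of folds $K$ and a regularization parameter $\varepsilon_N$, and the limit laws in [3,4] depend on neither. This suggests a question: *which $K$ and $\varepsilon_N$ make the selection succeed with the fewest observations?*

The choice of $K$ is described as widely open in the survey [5]. For MDR, five and ten folds have been compared by simulation [6,7]. Theoretical comparisons mostly concern the accuracy of error estimates. Under regularity conditions, leave-one-out has the smallest variance [8,9]. In least-squares density estimation, the variance relevant to model selection improves with $K$, though only slightly beyond five or ten folds [10].

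The work closest to ours concerns the majority rule, that is, a table with one cell. Nachum, Urbanke and Weinberger [11,12] showed that the mean squared error of its cross-validated risk estimate has order $\sqrt K/N$. Young [13] gave the exact constant for balanced labels, and found by quadrature that $K=4$ minimizes the worst-case mean squared error. These results do not involve a choice among factors. Tests based on classification accuracy are studied in [14,15]. Comparing statistics for multinomial tables with many cells by means of Poisson variables is a classical method, see [16].

The main goal of this article is to answer the question when many cells each carry a weak signal and the irrelevant factors are independent and identically distributed. Under conditions (A1)–(A4) below, the critical sample size of a step is $\sqrt B$ times a quantity that does not depend on the tuning. Without regularization, for factors with $q$ equiprobable levels,

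$$B=\frac K{K-1}\left(\arccos\frac1q+\frac{K-1}{\sqrt{2K-3}}-\frac{K-1}{\sqrt{q^2(K-1)^2-(K-2)^2}}\right).\tag{1}$$

The dependence on $q$ comes from the sequential nature of the procedure. All candidates refine the same table, so part of their noise is common and does not affect the choice.

The article is organized as follows. Section 2 writes the estimators as sums over cells, and Section 3 studies the summands. Section 4 contains the threshold for one step, its minimization, the result for the entire procedure, and the example in which more observations are harmful. Concluding remarks are given in Section 5. The elementary minimization of $B$ is carried out in Appendix A.

## 2. Error Functional Estimators as Sums over Cells

A *cell* of $X_U$ is a value that it takes with positive probability. For $j=1,\dots,m$, put $\Delta_j(y):=1$ if $y<j$ and $\Delta_j(y):=-1$ otherwise. Set

$$L_j^U(x):=\sum_y\Delta_j(y)\,\mathsf P(X_U=x\mid Y=y).$$

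The observations are divided into $K\ge2$ folds of size $[N/K]$, the last one taking the remainder. Let $n_{k,y}$ be the number of observations in fold $k$ with $Y=y$, and let $\nu_{k,y}(x)$ count those among them with $X_U=x$. The index $-k$ refers to the union of the other folds. Define

$$\widehat L^U_{j,\pm k}(x):=\sum_y\Delta_j(y)\,\frac{\nu_{\pm k,y}(x)}{n_{\pm k,y}} .$$

For $\varepsilon=\varepsilon_N\ge0$, the predictor trained without fold $k$ is $\widehat f_k(x):=\sharp\{j:\widehat L^U_{j,-k}(x)+\varepsilon<0\}$. The estimator in Formulas (17) and (19) of [4] is

$$\widehat{\mathsf{Err}}_{K,N,\varepsilon}(f^U)=\frac1K\sum_{k,y,x}\frac{\nu_{k,y}(x)}{n_{k,y}}\,|y-\widehat f_k(x)| .$$

Put $\operatorname{sgn}0:=1$. Since $|y-y'|=\frac12\sum_j(1-\Delta_j(y)\Delta_j(y'))$ and $\widehat L^U_{j,-k}$ is nondecreasing in $j$, the estimator equals $\frac12(m(m+1)-\mathbb S(U))$, where

$$\mathbb S(U):=\sum_{j,x}J_j^U(x),\qquad J_j^U(x):=\frac1K\sum_{k=1}^K\widehat L^U_{j,k}(x)\operatorname{sgn}\big(\widehat L^U_{j,-k}(x)+\varepsilon\big).\tag{2}$$

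In the same way,

$$\mathsf{Err}(f^U)=\frac12\Big(m(m+1)-\sum_{j,x}|L_j^U(x)|\Big).\tag{3}$$

Thus a step from $U$ selects an index $i\notin U$ that maximizes $\mathbb S(U\cup\{i\})$. We resolve ties uniformly at random, whereas [4] takes the smallest index. This matters only in Theorem 3(c,d).

Throughout, $K$, $m$ and $(\alpha_y)$ are fixed, while the model may otherwise depend on $N\to\infty$. Positive constants $c,C$ depend only on fixed parameters. We write

$$\kappa:=\frac{K-1}K,\qquad b=b_K:=\frac{K-2}{K-1},$$

and denote the standard normal density and distribution function by $\varphi$ and $\Phi$.

By Chebyshev's inequality, with probability tending to one,

$$\max_{k,y}|Kn_{k,y}/(N\alpha_y)-1|\le N^{-1/4}.\tag{4}$$

It therefore suffices to argue *conditionally on responses satisfying (4)*, and we do so from now on. The vectors $(\nu_{k,y}(x))_x$ are then independent and multinomial. In the *Poisson scheme*, all counts $\nu_{k,y}(x)$ are replaced by independent Poisson variables with the same means, and the denominators $n_{k,y}$ are kept. Its expectation and variance are denoted by $\mathsf E^\circ$ and $\mathsf{var}^\circ$.

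## 3. Asymptotic Behavior of the Cell Contributions

We use two forms of Bernstein's inequality for independent centered variables $\eta_1,\dots,\eta_M$ (Section 2.8 of [17]). If $\mathsf Ee^{|\eta_l|}\le C$, then $\mathsf P(|\sum\eta_l|>u)\le2\exp(-c\min\{u^2/M,u\})$. If $|\eta_l|\le D$ and $\sum\mathsf E\eta_l^2\le s^2$, the bound is $2\exp(-c\min\{u^2/s^2,u/D\})$.

The first lemma is a standard comparison.

**Lemma 1.** *Consider disjoint blocks of cells, each of probability at most $3/4$ given any value of $Y$. They can be arranged in at most $C$ groups so that $\mathsf Eh\le C\,\mathsf E^\circ h$ for every nonnegative function $h$ of the counts in one group. In particular, if $h_x$ depends only on the counts in block $x$, then*

$$\mathsf E\Big(\sum_x(h_x-\mathsf E^\circ h_x)\Big)^2\le C\sum_x\mathsf{var}^\circ h_x.\tag{5}$$

**Proof.** Merge groups, starting from single blocks, as long as all conditional probabilities remain at most $3/4$. In the end, for all groups but at most one, the sum of the $m+1$ conditional probabilities exceeds $3/8$. This bounds the number of groups.

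A multinomial vector with $n$ trials is a Poisson vector conditioned to have sum $n$. Hence the counts in a group of probability $s\le3/4$ have, with respect to their Poisson law, a density at most

$$\frac{\max_l\mathsf P(\mathrm{Poi}(n(1-s))=l)}{\mathsf P(\mathrm{Poi}(n)=n)}\le\frac{(n/4)^{-1/2}}{(e\sqrt n)^{-1}}=2e .$$

Multiplication over $k$ and $y$ gives the first claim. The Cauchy–Schwarz inequality over the groups gives (5). □

Now fix an index $j$ and a cell with conditional probabilities $\omega_y$. We omit $U,j,x$ from the notation and put

$$v:=\sum_y\frac{\omega_y}{\alpha_y},\quad \ell:=\sum_y\Delta_j(y)\omega_y,\quad\gamma:=\sqrt{\frac{\kappa N}v},\quad\beta:=\frac1K\sum_k\mathsf E^\circ\operatorname{sgn}(\widehat L_{-k}+\varepsilon).$$

Independence of the folds yields $\mathsf E^\circ J=\ell\beta$.

**Lemma 2.** *Let $Nv\ge1$.*

*(a) If $\gamma\varepsilon\le C$, then $\mathsf E^\circ\exp(u\gamma|J-\mathsf E^\circ J|)$ is bounded for each fixed $u>0$.*

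*(b) If $\varepsilon=0$, then $\beta=2\Phi(\gamma\ell)-1+O\big((Nv)^{-1/2}+N^{-1/4}\min\{\gamma|\ell|,1\}\big)$.*

*(c) Suppose that $Nv\to\infty$, $Nv\delta^2\to0$, $|\ell|\le\delta v$ and $\gamma\varepsilon\to\tau<\infty$. Let $\ell^*,\beta^*$ correspond to the probabilities $\omega_y(1+g_y)$, where $|g_y|\le\delta$. Then*

$$\beta^*-\beta=2\varphi(\tau)\gamma(\ell^*-\ell)+o(\delta\sqrt{Nv}).$$

**Proof.** The variable $\gamma(\widehat L_{\pm k}-\ell)$ has the form $\sum_yc_y(\nu_y-\lambda_y)$, with independent $\nu_y\sim\mathrm{Poi}(\lambda_y)$ and $|c_y|\le C(Nv)^{-1/2}$. Up to a factor $1+O(N^{-1/4})$, its variance is $K-1$ for the index $k$ and $1$ for the index $-k$. Its moment generating function $\exp\sum_y\lambda_y(e^{uc_y}-1-uc_y)$ is therefore bounded for each fixed real $u$.

If $\operatorname{sgn}(\widehat L_{-k}+\varepsilon)\ne\operatorname{sgn}\ell$, then $|\ell|\le|\widehat L_{-k}-\ell|+\varepsilon$. Consequently,

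$$\big|J-|\ell|\big|\le\frac1K\sum_k\big(|\widehat L_k-\ell|+2|\widehat L_{-k}-\ell|\big)+2\varepsilon,$$

which proves (a).

Split each Poisson variable into arbitrarily many i.i.d. summands. The Berry–Esseen inequality [18] then bounds the Kolmogorov distance between the standardized linear form and $N(0,1)$ by

$$C\sum_y|c_y|^3\lambda_y\Big/\Big(\sum_yc_y^2\lambda_y\Big)^{3/2}\le C(Nv)^{-1/2}.$$

Since $\Phi(u(1+h))-\Phi(u)=O(|h|\min\{|u|,1\})$ for small $h$, we obtain (b).

For (c), let $\nu_y$ be the counts outside fold $k$. The likelihood ratio of the two Poisson laws is $D=\prod_y(1+g_y)^{\nu_y}e^{-\lambda_yg_y}$. Put $R:=\sum_yg_y(\nu_y-\lambda_y)$ and $d:=\sum_y\lambda_yg_y^2\le CNv\delta^2$. Then $\mathsf E^\circ D^2=e^d$ and $\mathsf E^\circ DR=\mathsf E^\circ R^2=d$, so that $\mathsf E^\circ(D-1-R)^2=e^d-1-d$. With $W:=\gamma\widehat L_{-k}$, the expected sign thus changes by

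$$\mathsf E^\circ R\operatorname{sgn}(W+\gamma\varepsilon)+O(Nv\delta^2).$$

Here $\mathsf E^\circ W\to0$, $\mathsf{var}^\circ W\to1$, and the covariance of $R$ and $W$ equals $\gamma(\ell^*-\ell)$.

Along any subsequence on which the covariance matrix converges, the pair $(R/(\delta\sqrt{Nv}),W)$ is asymptotically Gaussian, because its coefficients tend to zero. Its second moments are bounded. For the Gaussian limit $(R_0,W_0)$ one has $\mathsf ER_0\operatorname{sgn}(W_0+\tau)=2\varphi(\tau)\,\mathsf{cov}(R_0,W_0)$. This proves (c). □

The limiting form of $\sqrt{N/v}\,J$ is

$$G(Z):=\frac1{\sqrt K}\sum_{k=1}^KZ_k\operatorname{sgn}(W_k+\tau),\qquad W_k:=\frac1{\sqrt{K-1}}\sum_{l\ne k}Z_l .$$

For $0\le s<1$, set

$$H(s):=(1-s^2)^{-1/2}\exp\{\tau^2s/(1+s)\}.$$

The case $\rho=1$, $\tau=0$ of the next lemma is the constant in Theorem 3(b) of [13].

**Lemma 3.** *Let $(Z_k,Z_k')$, $k=1,\dots,K$, be independent Gaussian pairs with standard components and correlation $\rho\in[0,1]$. Then $\mathsf EG(Z)=0$ and*

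$$\mathsf EG(Z)G(Z')=\rho\Big[(2\Phi(\tau)-1)^2+4\varphi(\tau)^2\Big(\int_0^\rho H(s)\,ds+\rho H(\rho b)\Big)\Big].\tag{6}$$

**Proof.** The pair $(Z_k,Z'_k)$ is independent of $(W_k,W'_k)$, so the mean is zero. The standard bivariate normal density with correlation $s$ equals $\varphi(\tau)^2H(s)$ at $(-\tau,-\tau)$. By Plackett's identity [19], this is the derivative in $s$ of the probability of $[-\tau,\infty)^2$. Hence each of the $K$ diagonal terms of $K\,\mathsf EG(Z)G(Z')$ equals

$$\rho\Big[(2\Phi(\tau)-1)^2+4\varphi(\tau)^2\int_0^\rho H(s)\,ds\Big].$$

Let $k\ne l$. The pairs $(Z_k,Z_l')$, $(Z_k,W_k)$ and $(Z'_l,W'_l)$ have zero covariance. Moreover,

$$\mathsf{cov}(Z_k,W'_l)=\mathsf{cov}(Z'_l,W_k)=\rho/\sqrt{K-1},\qquad\mathsf{cov}(W_k,W_l')=\rho b<1 .$$

For a smooth bounded $h$ with bounded derivative, two Gaussian integrations by parts give

$$\mathsf EZ_kZ'_lh(W_k)h(W'_l)=\frac{\rho^2}{K-1}\,\mathsf Eh'(W_k)h'(W'_l).$$

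Let $h$ run through mollifications of $\operatorname{sgn}(\cdot+\tau)$. We find that each of the $K(K-1)$ remaining terms equals $4\rho^2\varphi(\tau)^2H(\rho b)/(K-1)$. □

We also need a rougher estimate that is valid for effects of any strength relative to the noise. Put $F_t(u):=u(2\Phi(tu)-1)$.

**Lemma 4.** *Let $m=1$, $\alpha_0=\alpha_1=1/2$ and $\varepsilon=0$. Suppose that $X_U$ has $M$ cells, $2\le M\le N$, and*

$$\mathsf P(X_U=x\mid Y=y)=\frac{1+\Delta_1(y)h(x)}M,\qquad|h|\le\delta\le\frac12.\tag{7}$$

*Set $t:=\sqrt{\kappa N/M}$ and $z:=\sqrt{(\log p)/M}$. With probability at least $1-Cp^{-3}$,*

$$\Big|\mathbb S(U)-\frac2M\sum_xF_t(h(x))\Big|\le o(1)\,\delta\min\{t\delta,1\}+C\,\frac{z+z^2}t,\tag{8}$$

*where the nonrandom factor $o(1)$ tends to zero uniformly as $t^2\delta\to\infty$.*

**Proof.** Here $v=4/M$, $\ell=2h(x)/M$ and $\gamma=tM/2$. By Lemma 2(b), $\mathsf E^\circ\mathbb S(U)$ differs from the sum in (8) by $O(\delta/t+N^{-1/4}\delta\min\{t\delta,1\})$. This gives the first term of the bound.

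By Lemma 2(a) and Bernstein's inequality, in the Poisson scheme the sum of $\gamma(J-\mathsf E^\circ J)$ over any given group of cells has modulus at most $C(\sqrt{M\log p}+\log p)$, except with probability $2p^{-3}$. Lemma 1 gives the second term. □

## 4. Forward Selection of Weak Factors

Consider a step from a nonrandom set $U$ with $\sharp U\le p/2$. Let $X_U$ have $M$ cells, and put

$$v(x):=\sum_y\mathsf P(X_U=x\mid Y=y)/\alpha_y,\qquad v_{\min}:=\min_xv(x).$$

Note that $v(x)$ has the order of $\mathsf P(X_U=x)$. Fix $q\ge2$ and a distribution $\pi=(\pi_1,\dots,\pi_q)$ with positive entries. We impose four conditions, in which $\delta=\delta_N>0$.

**(A1)** There is an index $i_*\notin U$ such that

$$\mathsf P(X_{i_*}=a\mid X_U=x,Y=y)=\pi_a(1+g_y(x,a)),\qquad|g_y(x,a)|\le\delta,$$

where $a$ runs through the values $1,\dots,q$ of $X_{i_*}$. The other candidates, called *irrelevant*, have distribution $\pi$. They are mutually independent and jointly independent of $(X_U,Y)$.

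**(A2)** There are a nonempty set $\mathcal A$ of cells and indices $j(x)$ such that $|L^U_{j(x)}(x)|\le\delta v(x)$ for $x\in\mathcal A$. All other pairs $(x,j)$ satisfy $|L_j^U(x)|\ge cv(x)$.

Thus $\mathcal A$ consists of the cells where two predictions are nearly tied, so that a weak factor can decide between them. For $x\in\mathcal A$, write $\ell(x,a):=\pi_aL^U_{j(x)}(x)$ and $\ell^*(x,a):=L_{j(x)}^{U\cup\{i_*\}}(x,a)$. Define

$$V:=\sum_{x\in\mathcal A}v(x),\qquad v_{\max}:=\max_{x\in\mathcal A}v(x),\qquad\Gamma:=\sum_{x\in\mathcal A}\sum_a\frac{\ell^*(x,a)^2-\ell(x,a)^2}{\sqrt{\pi_av(x)}} .$$

**(A3)** One has $p\to\infty$ and

$$\frac{v_{\max}\log p}V\to0,\qquad\frac{Nv_{\min}}{\log(pM)}\to\infty,\qquad N\delta^2v_{\max}\to0,\qquad\Gamma\ge c\delta^2\sum_{x\in\mathcal A}v(x)^{3/2}.$$

These relations say, in turn, that the cells are numerous, that they are well filled, that the effect is weak in each of them, and that its total is of full order.

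**(A4)** One of the following holds:

- (i) $\varepsilon=0$ and $N\delta v_{\min}\to\infty$. In this case put $\tau:=0$.
- (ii) $\pi$ is uniform, $\varepsilon=o(v_{\min})$, and $\varepsilon\sqrt{\kappa qN/v(x)}\to\tau\in[0,\infty)$ uniformly in $x\in\mathcal A$.

Case (ii) includes $\varepsilon=0$. Set

$$w(\rho):=\int_\rho^1H(s)\,ds+H(b)-\rho H(\rho b),\qquad B(K,\tau):=\frac K{K-1}\sum_{a,a'}\pi_a\pi_{a'}\,w(\sqrt{\pi_a\pi_{a'}}),\tag{9}$$

$$N^*:=\frac{\sqrt{2B(K,\tau)\,V\log p}}\Gamma.\tag{10}$$

For example, let $\mathcal A$ contain a fixed positive fraction of the cells, and let $v(x)\asymp1/M$ and $\Gamma\asymp\delta^2/\sqrt M$. Then $N^*\asymp\delta^{-2}\sqrt{M\log p}$. For $N\asymp N^*$, $p\to\infty$ and $\varepsilon=0$, conditions (A3) and (A4) hold if $\log p=o(M)$ and $\delta\to0$ fast enough.

**Theorem 1.** *Let (A1)–(A4) hold.*

*(a) If $\liminf N/N^*>1$, the step from $U$ selects $i_*$ with probability tending to one. Here it suffices that each irrelevant candidate separately be independent of $(X_U,Y)$.*

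*(b) If $\limsup N/N^*<1$, this probability tends to zero.*

**Proof.** The proof consists of four steps.

*Step 1.* We discard all pairs $(x,j)$ other than $(x,j(x))$ with $x\in\mathcal A$. For a discarded pair and any candidate $i$, the mean of $\widehat L^{U\cup\{i\}}_{j,-k}(x,a)+\varepsilon$ has the sign of $L_j^U(x)$ and modulus at least $cv(x)$, once $N$ is large. Indeed, $\delta\to0$ by (A3), and $\varepsilon=o(v_{\min})$. The random part is a sum of independent terms bounded by $C/N$, with total variance at most $Cv(x)/N$. By Bernstein's inequality, all these signs agree with those of the means, except with probability $CpM\exp(-cNv_{\min})\to0$.

Since $\sum_a\widehat L_{j,k}^{U\cup\{i\}}(x,a)=\widehat L^U_{j,k}(x)$, the discarded pairs then contribute the same amount to (2) for every $i$. So with probability tending to one the step maximizes

$$Q_i:=\sum_{x\in\mathcal A}u_x\zeta_{x,i},\qquad u_x:=\sqrt{\frac{v(x)}V},\qquad\zeta_{x,i}:=\sqrt{\frac N{v(x)}}\sum_aJ_{j(x)}^{U\cup\{i\}}(x,a).$$

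By Lemma 2(a), each exponential moment of $|\zeta_{x,i}-\mathsf E^\circ\zeta_{x,i}|$ is uniformly bounded in the Poisson scheme.

*Step 2.* Put $\mu^*:=\mathsf E^\circ Q_{i_*}$, and $\mu:=\mathsf E^\circ Q_i$ for an irrelevant $i$. Apply Lemma 2 to the cell $(x,a)$, for which $\gamma=\sqrt{\kappa N/(\pi_av(x))}$. The two Poisson means differ by

$$\ell^*\beta^*-\ell\beta=2\varphi(\tau)\gamma\,\ell^*(\ell^*-\ell)+(\ell^*-\ell)\beta+o\big(\delta^2\sqrt N\,v(x)^{3/2}\big).$$

The remainder is uniform in $x$, since Lemma 2 applies to every sequence of cells.

In case (i), Lemma 2(b) gives $\beta=2\varphi(0)\gamma\ell+o(\delta\sqrt{Nv(x)})$. In case (ii), the quantities $\beta,\gamma,\ell$ do not depend on $a$, and $\sum_a(\ell^*-\ell)=0$. In both cases, summation over $a$ gives $2\varphi(\tau)\sum_a\gamma(\ell^{*2}-\ell^2)$ with a remainder of the same order. The last relation in (A3) now yields

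$$\mu^*-\mu=(1+o(1))\,2\varphi(\tau)\sqrt\kappa\,\frac{N\Gamma}{\sqrt V}=(1+o(1))\frac N{N^*}\,\sigma\sqrt{2\log p},\tag{11}$$

where $\sigma^2:=4\varphi(\tau)^2\kappa B(K,\tau)>0$. Moreover, $Q_{i_*}=\mu^*+O_{\mathsf P}(1)$ by (5).

*Step 3.* Let $\mathcal F$ be generated by the observed values of $(X_U,Y)$, and let $i$ be irrelevant. Given $\mathcal F$, the levels of $X_i$ are assigned to the observations independently with distribution $\pi$. Hence the $\zeta_{x,i}$, $x\in\mathcal A$, are conditionally independent. The conditional law of $\zeta_{x,i}$ depends only on the counts in $x$, and it is the same function of these counts in the Poisson scheme. Thus (5) gives

$$\mathsf E(Q_i\mid\mathcal F)=\mu+O_{\mathsf P}(1).\tag{12}$$

Put $\eta_x:=\zeta_{x,i}-\mathsf E(\zeta_{x,i}\mid\mathcal F)$, $\sigma_x^2:=\mathsf E(\eta_x^2\mid\mathcal F)$ and $d_x:=\mathsf E(e^{|\eta_x|}\mid\mathcal F)$. The Jensen and Cauchy–Schwarz inequalities show that $\mathsf E^\circ d_x^2\le C$. By Lemma 1, also $\mathsf Ed_x^2\le C$. We claim that

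$$\sum_xu_x^2\sigma_x^2\xrightarrow{\mathsf P}\sigma^2.\tag{13}$$

Introduce an independent copy $X_{i'}$ of $X_i$. Then $\mathsf E^\circ\sigma_x^2=\frac12\mathsf E^\circ(\zeta_{x,i}-\zeta_{x,i'})^2$, where the Poisson scheme refers to the cells $(x,a,a')$ of $(X_U,X_i,X_{i'})$. Take any sequence of cells $x\in\mathcal A$. The variables

$$\sqrt{\frac N{K\pi_a\pi_{a'}v(x)}}\;\widehat L_{j(x),k}(x,a,a')$$

have means $O(\delta\sqrt{Nv_{\max}})\to0$. They converge jointly in law to independent standard normal variables $Z_{k,a,a'}$. The corresponding limits for the cell $(x,a)$ of the first candidate and the cell $(x,a')$ of the second are

$$Z_{k,a}=\sum_{a'}\sqrt{\pi_{a'}}\,Z_{k,a,a'},\qquad Z'_{k,a'}=\sum_a\sqrt{\pi_a}\,Z_{k,a,a'}.$$

Their correlation is $\rho_{aa'}:=\sqrt{\pi_a\pi_{a'}}$. By (4), the normalized training statistics converge to the associated variables $W_k$.

The discontinuities of the sign have limiting probability zero. Therefore $\zeta_{x,i}-\zeta_{x,i'}$ converges in law to $\sum_a\sqrt{\pi_a}(G(Z_{\cdot,a})-G(Z'_{\cdot,a}))$, and its squares are uniformly integrable. Denote the right-hand side of (6) by $\mathcal C(\rho)$. Uniformly in $x$,

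$$\mathsf E^\circ\sigma_x^2\to\mathcal C(1)-\sum_{a,a'}\rho_{aa'}\,\mathcal C(\rho_{aa'})=4\varphi(\tau)^2\sum_{a,a'}\pi_a\pi_{a'}w(\rho_{aa'})=\sigma^2 .$$

Since $\sigma_x^2\le2d_x$ and $\sum_xu_x^4\le v_{\max}/V\to0$, relation (13) follows from (5).

*Step 4.* For $|h|\le1/2$, Taylor's formula gives

$$\log\mathsf E(e^{h\eta_x}\mid\mathcal F)=h^2\sigma_x^2/2+O(|h|^3d_x^2).$$

Put $\widetilde Q_i:=Q_i-\mathsf E(Q_i\mid\mathcal F)$ and take $h=su_x\sqrt{\log p}$ with a fixed real $s$. Then

$$\frac{\log\mathsf E(e^{s\sqrt{\log p}\,\widetilde Q_i}\mid\mathcal F)}{\log p}=\frac{s^2}2\sum_xu_x^2\sigma_x^2+O\Big(|s|^3\sqrt{\frac{v_{\max}\log p}V}\sum_xu_x^2d_x^2\Big).$$

Here $\sum_xu_x^2d_x^2=O_{\mathsf P}(1)$. By (A3) and (13), there are events in $\mathcal F$, not depending on $s$ and of probability tending to one, on which the right-hand side tends uniformly to $s^2\sigma^2/2$.

The Gärtner–Ellis theorem (Theorem 2.3.6 of [20]) has the following consequence. If $a_N\to\infty$ and $a_N^{-1}\log\mathsf Ee^{sa_N\xi_N}\to s^2\sigma^2/2$ for all real $s$, then $a_N^{-1}\log\mathsf P(\xi_N\ge u)\to-u^2/(2\sigma^2)$ for $u>0$. Hence, uniformly on the above events,

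$$\mathsf P\big(\widetilde Q_i\ge u\sigma\sqrt{2\log p}\mid\mathcal F\big)=p^{-u^2+o(1)},\qquad u>0 .$$

For $u>1$, the union bound shows that, with probability tending to one, no irrelevant candidate reaches this level. Mutual independence is not used here. For $u<1$, with probability tending to one some irrelevant candidate reaches it, because there are at least $p/2-1$ of them and they are conditionally independent. Comparison with Step 2 and (12) proves both assertions. □

The tuning enters (10) only through $B(K,\tau)$. The best choice therefore does not depend on the distribution of the response or on the form of the effect.

**Theorem 2.** *(a) For each $K$, the function $B(K,\tau)$ is strictly increasing in $\tau\ge0$.*

*(b) If $\max_a\pi_a\le0.99$, then*

$$B(2,0)>B(3,0)>B(4,0),\qquad B(5,0)<B(6,0)<B(7,0)<\dots$$

*In particular, $B$ attains its minimum only at $\tau=0$ and $K\in\{4,5\}$.*

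*(c) For uniform $\pi$, $B(K,0)$ is given by (1). Its unique minimum point is $K=4$ if $2\le q\le5$, and $K=5$ if $q\ge6$.*

The proof is given in Appendix A. For three equiprobable levels and $\tau=0$, the values are as follows.

| $K$ | 2 | 3 | 4 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| $B(K,0)$ | 3.7953 | 3.0714 | 2.9743 | 2.9982 | 3.4053 | 4.2139 | 8.0114 |
| $N^*$ relative to $K=4$ | 1.130 | 1.016 | 1 | 1.004 | 1.070 | 1.190 | 1.641 |

We turn to the entire procedure. Its first steps involve few cells and are not covered by Theorem 1. We treat models in which each relevant factor becomes visible once its predecessor has been selected, in the spirit of the staircase functions of [21].

Let $m=1$ and $\alpha_0=\alpha_1=1/2$. Fix $\theta\in(1,q^{1/4})$ and a function $\chi$ on $\mathbb Z_q$ with $\max\chi=1$, whose distribution under the uniform measure is symmetric about zero. For $x\in\mathbb Z_q^p$, with $x_0:=0$, put

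$$\xi_l:=\chi(x_{l-1}+x_l),\qquad h_n:=\delta\sum_{l=1}^n\theta^{l-r}\xi_l,\qquad\mathsf P(X=x\mid Y=y):=\frac{1+\Delta_1(y)h_r(x)}{q^p}.\tag{14}$$

Angle brackets denote the average over $\mathbb Z_q^p$. We assume that, for a fixed $\lambda>0$,

$$r\to\infty,\quad r^2=o(p),\quad\log\log p=o(r),\quad0<\delta\le q^{-r/2},\quad N\sim\lambda\,\frac{\sqrt{2q^r\log p}}{\delta^2\langle\xi_1^2\rangle}.\tag{15}$$

**Theorem 3.** *Let (14) and (15) hold, and let $B$ correspond to uniform $\pi$.*

*(a) The model is regular, and $T_r=\{1,\dots,r\}$.*

*(b) If $\varepsilon=0$ and $\lambda^2>B(K,0)$, then $\mathsf P(S_r(N)=T_r)\to1$.*

*(c) If $\frac\varepsilon2\sqrt{\kappa Nq^r}\to\tau<\infty$ and $\lambda^2<B(K,\tau)$, then $\mathsf P(S_r(N)=T_r)\to0$.*

*(d) If $\varepsilon\sqrt N\to\infty$, as is required in [3,4], then $\mathsf P(S_r(N)=T_r)\to0$ for all $K$ and $\lambda$.*

For instance, let $q=3$, $\varepsilon=0$ and $2.975\le\lambda^2\le2.998$. Then four folds recover $T_r$ with probability tending to one, while for every other fixed $K$ this probability tends to zero.

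**Proof.** *Step 1.* Put $U_n:=\{1,\dots,n\}$, $\delta_n:=\delta\theta^{n-r}$ and $\Lambda:=\sqrt q/\theta^2>1$. Under the uniform measure the $\xi_l$ are i.i.d. The vector $X_{U_n}$ satisfies (7) with $h=h_n$.

If $i>n$, each $\xi_l$ with $l\ge n$ involves a coordinate outside $U_{n-1}\cup\{i\}$, and its average over that coordinate is zero. Hence $X_{U_{n-1}\cup\{i\}}$ satisfies (7) with $h=h_{n-1}$. In particular, $X_i$ is uniform and independent of $(X_{U_{n-1}},Y)$.

Write $h_{n-1}=\delta_nR_n$ and $h_n=\delta_n(R_n+\xi_n)$, where $R_n:=\sum_{l=1}^{n-1}\theta^{-l}\xi_{n-l}$. Choosing the $\xi_l$ alternately equal to $1$ and $-1$ shows that $|R_n|<1$ with positive probability. Jensen's inequality is strict on this event, so

$$\langle|R_n+\xi_n|\rangle>\langle|R_n|\rangle.\tag{16}$$

Together with (3), this proves (a).

*Step 2.* Let $r-n$ be fixed. Take $U=U_{n-1}$ and $i_*=n$, and let $\mathcal A$ consist of all cells. Then

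$$v(x)=4q^{1-n},\qquad V=4,\qquad\Gamma=2q^{-n/2}\delta_n^2\langle\xi_1^2\rangle .$$

By (15), $Nq^{-r}\ge cq^{r/2}$, $N\delta^2q^{-r}\to0$ and $\log(pq^r)=e^{o(r)}$. Hence (A1)–(A3) hold with $C\delta$ in place of $\delta$. The only exception is that for $n<r$ the independence in (A1) holds for each candidate separately. Condition (A4)(ii) holds in case (b), and for $n=r$ in case (c). Formula (10) gives

$$N/N^*\to\lambda\Lambda^{r-n}/\sqrt{B(K,\tau)}.$$

By Theorem 1, in case (b) the step from $U_{n-1}$ selects $n$ with probability tending to one. In case (c) the step from $U_{r-1}$ selects $r$ with probability tending to zero.

*Step 3.* To complete (b), we treat all $n\le r-n_1$, where $n_1$ is a large constant. Put $t_n:=\sqrt{\kappa N/q^n}$, $s_n:=t_n\delta_n$ and $z_n:=\sqrt{q^{-n}\log p}$. By (15), uniformly in $n$,

$$t_n^2\delta_n\ge c\sqrt{\log p}\to\infty,\qquad s_n^2\ge c\Lambda^{r-n}z_n.\tag{17}$$

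We claim that, for all large $N$ and all $n\le r$,

$$\langle F_{s_n}(R_n+\xi_n)\rangle-\langle F_{s_n}(R_n)\rangle\ge c\min\{s_n,1\}.\tag{18}$$

The function $F_s$ is not convex, so we use self-similarity instead. The variable $R_n+\xi_n$ has the same distribution as $\theta R_n+\theta^{1-n}\xi_n$. Also, for $u$ in a bounded set and all $s>0$,

$$F_s(\theta u)\ge\theta F_s(u),\qquad|F_s'(u)|\le C\min\{s,1\},\qquad F_s(u)\ge cu^2\min\{s,1\}.$$

Thus the left-hand side of (18) is at least

$$\big(c(\theta-1)\langle R_n^2\rangle-C\theta^{1-n}\big)\min\{s_n,1\}.$$

Since $\langle R_n^2\rangle\ge\theta^{-2}\langle\xi_1^2\rangle$ for $n\ge2$, this proves (18) for $n$ beyond a constant. For the finitely many remaining $n$ one has $s_n\to\infty$, so $F_{s_n}(u)\to|u|$ and (16) applies.

Apply Lemma 4, with $C\delta_n$ in place of $\delta$, to all sets $U_{n-1}\cup\{i\}$. Except with probability $Crp^{-2}\to0$, for all $n\le r$ and $i>n$,

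$$t_n\big(\mathbb S(U_n)-\mathbb S(U_{n-1}\cup\{i\})\big)\ge c\min\{s_n^2,s_n\}-C(z_n+z_n^2).$$

If $z_n\le1$, then (17) gives $\min\{s_n^2,s_n\}\ge c\Lambda^{(r-n)/2}z_n$. The right-hand side is then positive for $r-n\ge n_1$. If $z_n>1$, then $q^n<\log p$ and $n=o(r)$. In this case $s_n$ grows exponentially in $r$, whereas $z_n^2=e^{o(r)}$, and the right-hand side is again positive. With Step 2, this proves (b).

*Step 4.* In case (d), consider the step from $U_{r-1}$. Each training statistic has mean $O(\delta q^{-r})=o(\varepsilon)$. By Bernstein's inequality, it falls below $-\varepsilon$ with probability at most

$$2\exp(-c\min\{Nq^r\varepsilon^2,N\varepsilon\})\le2\exp(-cq^{r/2}).$$

There are at most $Kpq^r$ such statistics. So with probability tending to one all signs in (2) equal $1$, and $\mathbb S=0$ for every candidate. Hence in case (d), as in case (c), this step selects $r$ with probability tending to zero.

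It remains to exclude reaching $T_r$ in another order. This requires that, for some $n<i\le r$, the step from $U_{n-1}$ select $i$. Given $(X_{U_{n-1}},Y)$, the factor $X_i$ is exchangeable with $X_{r+1},\dots,X_p$. Each such event therefore has probability at most $1/(p-r+1)$. There are at most $r^2=o(p)$ of them, and (c) and (d) follow. □

Condition (A3) bounds $N$ from above. The last result shows that some such bound is needed in Theorem 1(a).

Let $m=1$, $\alpha_0=\alpha_1=1/2$ and $\varepsilon=0$. Let $X_U$ have an even number $M$ of cells, with $\eta(x)=1$ on half of them and $\eta(x)=-1$ on the others. The candidates take the values $a=\pm1$, and the irrelevant ones are uniform and independent of $(X_U,Y)$. Suppose that $(X_U,X_{i_*})$ has the form (7) on its $2M$ cells, with

$$h(x,a)=\delta(\eta(x)+a/2),$$

except that $h(x_0,a)=\delta(\eta(x_0)+2a)$ for one cell $x_0$. By (3), the error is $1-\delta-\delta/M$ after adding $i_*$ and $1-\delta$ after adding any other index. Thus $i_*$ is the unique choice of the oracle.

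**Theorem 4.** *In this model let $p\to\infty$, $\log p=o(M)$, $\delta\to0$ and $\delta\sqrt{\kappa N/(2M)}\to s\in(0,\infty)$. There is an absolute constant $s_0\in(1.5,1.6)$ such that, with probability tending to one, $i_*$ has the smallest estimated error among the candidates if $s<s_0$, and the largest if $s>s_0$.*

**Proof.** Apply Lemma 4 with $3\delta$ and $2M$ in place of $\delta$ and $M$. Here $t\delta\to s$, $t^2\delta\to\infty$ and $z\to0$. Hence, in probability and uniformly over the irrelevant $i$,

$$\frac{\mathbb S(U\cup\{i_*\})-\mathbb S(U\cup\{i\})}{2\delta}\to\Psi(s):=\tfrac12F_s(\tfrac32)+\tfrac12F_s(\tfrac12)-F_s(1).$$

Explicitly, $\Psi(s)=2\Phi(-s)-\frac32\Phi(-3s/2)-\frac12\Phi(-s/2)$. With $u=e^{-s^2/8}$,

$$\Psi'(s)=\tfrac14\varphi(s/2)(1-8u^3+9u^8).$$

The polynomial is positive at $0$ and $1$, and by Descartes' rule it has at most two positive roots. Since $\Psi(0)=\Psi(\infty)=0$, the signs of $\Psi'$ are $+,-,+$. Therefore $\Psi$ is positive before a single point $s_0$ and negative after it. Finally, $\Psi(1.5)>0.001$ and $\Psi(1.6)<-0.008$. □

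Passing from $s=1.5$ to $s=1.6$ enlarges the sample by less than $14\%$ and moves the oracle's factor from first place to last.

## 5. Concluding Remarks

The optimum in Theorem 2 reflects two opposing effects. More folds enlarge the training samples, which gives the decreasing factor $K/(K-1)$ in (9). They also increase the total covariance between folds in nearly tied cells, which gives the term $H(b)$, of order $\sqrt K$. The minimum is flat: for three equiprobable levels, five folds need $0.4\%$ more observations than four, and ten folds need $7\%$ more. This is consistent with the empirical finding of [6] that MDR loses no power when ten folds are replaced by five.

Theorems 3(d) and 4 do not contradict [4], where the model is fixed. They show that the regularization used there for the central limit theorem can prevent selection when the table grows, and that the probability of a correct step need not increase with $N$.

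The comparison made here is within the MDR-EFE family with fixed $K$, and no optimality among all selection methods is claimed. It would be interesting to treat growing $K$, dependent irrelevant factors, candidates with different level distributions, and tables with a bounded number of observations per cell.

## Appendix A. Proof of Theorem 2

**Proof.** The derivative of $H(s)$ with respect to $\tau^2$ is $H_1(s):=sH(s)/(1+s)$, which is nonnegative and increasing in $s$. The derivative of $w(\rho)$ is therefore $\int_\rho^1H_1(s)\,ds+H_1(b)-\rho H_1(\rho b)>0$ for $\rho<1$. This proves (a).

Let $\tau=0$. Then $w(\rho)=\arccos\rho+(1-b^2)^{-1/2}-\rho(1-b^2\rho^2)^{-1/2}$, which gives (1). Since $K/(K-1)=2-b_K$, the number $B(K,0)$ is a weighted average of the values $A(b_K,\sqrt{\pi_a\pi_{a'}})$, where

$$A(b,\rho):=(2-b)\Big(\arccos\rho+\int_\rho^1(1-b^2s^2)^{-3/2}ds\Big).$$

Differentiation yields

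$$\partial_b^2A(b,\rho)=\int_\rho^1\frac{3s^2\,[\,2-3b+(8-2b)b^2s^2\,]}{(1-b^2s^2)^{7/2}}\,ds,\qquad\partial_b^2A(b,0)=\frac{2-3b+4b^2}{(1-b^2)^{5/2}}>0 .$$

The bracket is nondecreasing in $s$. So either the integrand is positive on $(\rho,1)$, or the integral is at least its value for $\rho=0$. Hence $A(\cdot,\rho)$ is strictly convex on $[0,1)$ for each $\rho<1$. As $b_K$ increases with $K$, it suffices to compare $K$ with $K+1$ for $K=3,4,5$.

Put

$$E_K(\rho):=K(K-1)\big(A(b_{K+1},\rho)-A(b_K,\rho)\big)=\int_\rho^1e_K(s)\,ds,$$

$$e_K(s):=\frac{K^2-1}{(1-b_{K+1}^2s^2)^{3/2}}-\frac{K^2}{(1-b_K^2s^2)^{3/2}}-\frac1{\sqrt{1-s^2}}=\sum_{n\ge0}\binom{2n}n\frac{a_n-1}{4^n}\,s^{2n},$$

where $a_n:=(2n+1)\big((K^2-1)b_{K+1}^{2n}-K^2b_K^{2n}\big)$.

For $K=3,4,5$ one has $a_1>3$. The sequence $(a_n)_{n\ge1}$ tends to zero. It is log-concave, being the product of $2n+1$, a geometric sequence and a positive concave sequence. Thus there is an $n_0$ such that $a_n>1$ for $1\le n\le n_0$ and $a_n\le1$ for $n>n_0$. It follows, term by term, that $s^{-2n_0}e_K'(s)$ is strictly decreasing.

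Consequently $e_K$ first increases and then decreases, with $e_K(0)=-2$ and $e_K(1-)=-\infty$. If $e_K$ is positive somewhere, then $E_K$ first increases, then decreases, and finally increases through negative values to $E_K(1)=0$. In particular, $\{\rho:E_K(\rho)>0\}$ is an interval.

The explicit formulas give the following values, each with error below $10^{-4}$:

$$E_3(0.8)=-0.0127,\qquad e_3(0.8)=-0.1402,\qquad e_3(0.85)=0.2691,$$

$$E_4(1/6)=-0.0282,\qquad E_4(1/5)=0.0367,\qquad E_4(1/2)=0.5593,$$

$$E_5(0)=0.6328,\qquad E_5(0.99)=0.0932.$$

The only interior local maximum of $E_3$ lies in $(0.8,0.85)$, and $e_3\ge e_3(0.8)$ between $0.8$ and that point. The value there is at most $-0.0126+0.05\cdot0.141<0$. Hence $E_3<0$ on $[0,1)$. Also $E_5>0$ on $[0,0.99]$. Averaging over $\rho=\sqrt{\pi_a\pi_{a'}}\le0.99$ gives $B(3,0)>B(4,0)$ and $B(5,0)<B(6,0)$. Convexity yields (b).

Finally, $E_4>0$ on $[1/5,1/2]$. Since $E_4(1/6)<0<E_4(1/5)$, the function $E_4$ increases on $[0,1/6]$ and is negative there. Taking $\rho=1/q$ proves (c). □

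## References

1. Kohavi, R.; John, G.H. Wrappers for feature subset selection. *Artif. Intell.* **1997**, *97*, 273–324.
2. Ritchie, M.D.; Hahn, L.W.; Roodi, N.; Bailey, L.R.; Dupont, W.D.; Parl, F.F.; Moore, J.H. Multifactor-dimensionality reduction reveals high-order interactions among estrogen-metabolism genes in sporadic breast cancer. *Am. J. Hum. Genet.* **2001**, *69*, 138–147.
3. Bulinski, A.V.; Rakitko, A.S. MDR method for nonbinary response variable. *J. Multivar. Anal.* **2015**, *135*, 25–42.
4. Bulinski, A. Forward selection of relevant factors by means of MDR-EFE method. *Mathematics* **2024**, *12*, 831.
5. Arlot, S.; Celisse, A. A survey of cross-validation procedures for model selection. *Stat. Surv.* **2010**, *4*, 40–79.
6. Motsinger, A.A.; Ritchie, M.D. The effect of reduction in cross-validation intervals on the performance of multifactor dimensionality reduction. *Genet. Epidemiol.* **2006**, *30*, 546–555.
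7. Winham, S.J.; Slater, A.J.; Motsinger-Reif, A.A. A comparison of internal validation techniques for multifactor dimensionality reduction. *BMC Bioinform.* **2010**, *11*, 394.
8. Afendras, G.; Markatou, M. Optimality of training/test size and resampling effectiveness of cross-validation estimators of the generalization error. *arXiv* **2015**, arXiv:1511.02980.
9. O'Connell, N.S.; Speiser, J.L. A theory of cross-validation variance. *arXiv* **2026**, arXiv:2611.14463.
10. Arlot, S.; Lerasle, M. Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **2016**, *17*(208), 1–50.
11. Nachum, I.; Urbanke, R.; Weinberger, T. The structure of cross-validation error: Stability, covariance, and minimax limits. *arXiv* **2025**, arXiv:2511.03554.
12. Nachum, I.; Urbanke, R.; Weinberger, T. Minimax limits of k-fold cross-validation via majority. *arXiv* **2026**, arXiv:2605.25859.
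13. Young, R. Memorization justifies spatial cross-validation: A minimax theory of fold geometry under dependence. *arXiv* **2026**, arXiv:2612.07170.
14. Kim, I.; Ramdas, A.; Singh, A.; Wasserman, L. Classification accuracy as a proxy for two-sample testing. *Ann. Stat.* **2021**, *49*, 411–434.
15. Gerber, P.R.; Han, Y.; Polyanskiy, Y. Minimax optimal testing by classification. *arXiv* **2023**, arXiv:2306.11085.
16. Holst, L. Asymptotic normality and efficiency for certain goodness-of-fit tests. *Biometrika* **1972**, *59*, 137–145.
17. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
18. Petrov, V.V. *Limit Theorems of Probability Theory*; Clarendon Press: Oxford, UK, 1995.
19. Plackett, R.L. A reduction formula for normal multivariate integrals. *Biometrika* **1954**, *41*, 351–360.
20. Dembo, A.; Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd ed.; Springer: New York, NY, USA, 1998.
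21. Abbe, E.; Boix-Adserà, E.; Brennan, M.; Bresler, G.; Nagaraj, D. The staircase property: How hierarchical structure can guide deep learning. *Adv. Neural Inf. Process. Syst.* **2021**, *34*.
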